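# Tensor Order Three Suffices for Universal Steerable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steerable networks, whether built from convolutions or from partial differential operators (PDOs), are often run with hidden features of small tensor order. Existing universality theorems for such networks let this order grow with the required accuracy. We prove that it does not need to grow. In every dimension $d$, for every compact group $G\le O(d)$ and for inputs and outputs of order at most two, hidden tensors of order three are enough: PDO networks approximate every continuous local equivariant operator, and steerable CNNs approximate every continuous equivariant operator. The inputs are not assumed to be generic. For $SO(d)$, we determine the smallest sufficient order in every dimension and for every input order. For scalar inputs, it is one if $d\le4$ and three if $d\ge5$. Finally, we show that a single Gaussian blur of the input makes PDO networks universal for nonlocal operators as well.

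## 1 Introduction

The linear layers of networks on feature fields are well understood. Equivariant convolutions are described by steerable kernels (Cohen & Welling, 2017; Weiler & Cesa, 2019), and Jenner & Weiler (2022) gave the corresponding description of equivariant PDOs. They observed that, in basic cases, all solutions are combinations of the gradient, divergence, curl and Laplacian.

The operators one wants to learn, however, are nonlinear. The linear theory does not say which of them a network can reach, or which hidden representations it needs to reach them.

There is an obvious way to approximate an operator that depends on $k$ derivatives of its input $f$. One computes $f,\nabla f,\dots,\nabla^kf$ and applies a pointwise map. This requires hidden tensors of order at least $k$. Such growth may look unavoidable, because at a highly symmetric point of the input all features of low order are isotropic and carry no directional information.

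We show that a fixed order is enough, and that this order depends neither on the operator nor on the dimension or the group. The reason is that the derivative of a tensor field splits into a change of shape and an infinitesimal rotation. Changes of shape are recorded by scalars. The rotation is recorded by a tensor with three indices, however many indices the field itself has.

Our contributions are the following:

- We prove that steerable PDO networks and steerable CNNs of order $\max(3,m+1)$ are universal for inputs of order $m$, for every compact $G\le O(d)$.
- We find the exact threshold for $SO(d)$, for all $d$ and $m$. The lower bounds hold for arbitrary depth, width and pointwise nonlinearities.
- We extend the results to distributional inputs, and show that one fixed Gaussian removes the restriction of PDO networks to local operators.

### 1.1 Related work

**Universality of equivariant networks.** The closest result is due to Yarotsky (2022), whose charge-conserving convnets are universal for $SE(2)$. Their angular frequencies are not bounded in advance. We reuse two of his ideas: approximating nonlocal operators through derivatives of a blurred input, and averaging a shallow network over the group. Kumagai & Sannai (2020) treat group CNNs, whose features are unrestricted functions on the group.

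For point clouds, Dym & Maron (2021) prove that tensor field networks are universal. They can keep the filters at low degree, but not the hidden features. Villar et al. (2021) show that scalars and vectors suffice for functions of finitely many vectors that are all available at once. Cen et al. (2024) show that low-degree outputs vanish on symmetric configurations, and argue for high degrees on that basis. The same degeneracy occurs for fields, and Section 3.2 explains why it does not prevent universality.

**Differential invariants.** Moving frames produce generators for differential invariants at jets where the group acts locally freely (Fels & Olver, 1999; Olver, 2007). Sangalli et al. (2022) use them to build $SE(2)$ networks from a frame defined where $\nabla f\neq0$. The Lie–Tresse theorem of Kruglikov & Lychagin (2016) gives finite generation outside a singular set. Uniform approximation requires control of the singular jets too.

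Our three-index tensor plays the role of the Maurer–Cartan invariants of a moving frame, and of the connection in Singer's (1960) theorem on homogeneous spaces. Algebras closed under the Laplacian, and their connection with isoparametric foliations, are studied by Mendes & Radeschi (2020). Our main counterexample uses the isoparametric cubic of Cartan (1939).

## 2 Steerable networks of bounded order

Let $E=\mathbb R^d$ with $d\ge2$, let $G\le O(d)$ be a closed subgroup, and let $H=E\rtimes G$. All representations are real, finite-dimensional and orthogonal. A field $f$ with values in a representation $\rho$ transforms by
$$((tg)\rhd f)(x)=\rho(g)f(g^{-1}(x-t)).$$

A representation has **order at most $L$** if it embeds in a finite direct sum of tensor powers $E^{\otimes k}$ with $0\le k\le L$. Every representation has finite order. For $SO(2)$ the order is the largest frequency, and for $SO(3)$ it is the largest degree $\ell$. To avoid confusion, we call the number of derivatives in a PDO its *derivative order*.

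### 2.1 Networks as maps between feature spaces

A *PDO layer* is a map $f\mapsto P(\partial)f+b$. Here $b$ is a $G$-fixed vector, and $P$ is a matrix of polynomials satisfying the steerability constraint
$$P(gx)=\rho_{\rm out}(g)P(x)\rho_{\rm in}(g)^{-1}.$$
A *convolutional layer* is a map $f\mapsto\kappa*f+b$, where $\kappa$ is smooth, compactly supported, and satisfies the same constraint. A *pointwise layer* is a map $f\mapsto\eta\circ f$ with $\eta$ equivariant.

A *PDO network* is a finite composition of PDO layers and smooth pointwise layers. A *CNN* is a finite composition of convolutional layers and continuous pointwise layers. A network has **order $L$** if all its feature fields, including input and output, have order at most $L$. Width and depth are unrestricted.

Our positive results need only one standard nonlinearity (Cohen et al., 2018; Cesa et al., 2022). Let $\mathcal R_L$ be the space of functions on $G$ that are polynomials of degree at most $L$ in the matrix entries. Under left translation, this band-limited regular representation has order at most $L$. Fix a non-polynomial activation $\sigma$, smooth for PDO networks and continuous for CNNs. The *Fourier nonlinearity* is
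$$\eta_L(\varphi)=\Pi_L(\sigma\circ\varphi),$$
where $\Pi_L$ is the orthogonal projection of $L^2(G)$ onto $\mathcal R_L$. A *Fourier network* alternates linear layers with channelwise applications of $\eta_L$.

The targets are continuous $H$-equivariant operators $\Phi:C^\infty(E,V)\to C(E,W)$, with the usual Fréchet topologies. Such an operator is *local* if $\Phi f(x)$ depends only on the germ of $f$ at $x$. A class of networks *approximates* $\Phi$ if, for every compact set $K$ of inputs and all $r,\varepsilon>0$, it contains a network $\Psi$ with
$$|\Phi f(x)-\Psi f(x)|<\varepsilon\qquad\text{for all } f\in K,\ |x|\le r .$$

### 2.2 Universality at bounded order

For $L\ge m$, we say that **order $L$ suffices for inputs of order $m$** if the following hold for all $V$ of order at most $m$ and all $W$ of order at most $L$:

- Fourier PDO networks of order $L$, with layers of derivative order at most two, approximate every local target.
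- Fourier CNNs of order $L$ approximate every target.

Our main result is the following.

**Theorem 1.** *For every $d$ and every closed $G\le O(d)$, every order $L\ge\max(3,m+1)$ suffices for inputs of order $m$.*

For the rotation groups, we can say exactly when this bound can be lowered.

**Theorem 2.** *Let $G=SO(d)$ and $L\ge m$. Then order $L$ suffices for inputs of order $m$ if and only if $L\geq L^*(d,m)$, where*

| | $d=2,3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $L^*(d,m)$ | $\max(1,m)$ | $m+1$ | $\max(3,m+1)$ |

*If $L<L^*(d,m)$, there is a scalar-valued equivariant polynomial differential operator that neither PDO networks nor CNNs of order $L$ approximate, whatever their nonlinearities and derivative orders.*

The upper bounds are proved in Appendices A–D and the lower bounds in Appendix E. In three dimensions, the proof gives a nonlinear counterpart to the observation of Jenner & Weiler recalled above.

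**Corollary 3.** *Every continuous local $SE(3)$-equivariant operator between tuples of scalar and vector fields is approximated by finite expressions built from the input, real constants, sums, products with scalars, dot and cross products, and $\operatorname{grad}$, $\operatorname{div}$, $\operatorname{curl}$.*

### 2.3 Examples of inputs that need higher order

Two examples account for the two terms in $\max(3,m+1)$.

The first is a helical wave: a tensor of order $m$ that turns in the $(1,2)$-plane as $x_3$ increases. For $d=3$, the curl detects the sense of rotation without raising the order. For $d\ge4$, a half turn in the $(3,4)$-plane reverses the wave and fixes its values. As a result, networks of order $m$ cannot detect the sense of rotation, even when they are given the direction $e_3$.

For the second example, identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices and let $f(X)=\operatorname{tr}X^3$. No rotation maps this scalar field to its mirror image. Yet at each point, all of its features of order at most two are fixed by a common reflection. Networks of order two cannot distinguish the field from its mirror image.

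## 3 Recovering derivatives from features of low order

This section outlines the proof of Theorem 1 for a scalar input $f$.

### 3.1 Generic points

Suppose that $Z=\nabla^kf$ is already a pointwise function of features of order at most three. We want the same for $\nabla Z$.

At a generic point, the component of $\partial_aZ$ normal to the $G$-orbit of $Z$ is determined by the gradients of the scalar invariants of $Z$. The tangential component is determined by the numbers $\langle\partial_aZ,\xi Z\rangle$, for $\xi$ in the Lie algebra $\mathfrak g$ of $G$.

Let $\gamma_{bc}$ be the contraction of $Z$ with itself in all slots but one. Since partial derivatives commute,
$$\langle\partial_aZ,\xi Z\rangle=k\sum_{b,c}\xi_{bc}\,\partial_b\gamma_{ac}.$$
The right-hand side only involves the gradient of a tensor of order two. We can therefore differentiate $Z$ without ever storing it.

### 3.2 Symmetric points

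This procedure expresses a target $C$ as a quotient $p/q$ of features, and $q$ may vanish at symmetric points. But if $q$ vanishes to finite order $n$ at the origin, then
$$C(0)=\frac{\Delta^n(qp)(0)}{\Delta^n(q^2)(0)} ,$$
and the denominator is positive. In effect, the Laplacian retrieves from neighbouring points the information that is missing at the origin.

For a smooth input, $q$ might vanish to infinite order, and different inputs need different quotients. We deal with the first problem by carrying out the whole argument on Taylor series, and with the second by a partition of unity.

## 4 Nonlocal operators and distributional inputs

Jenner & Weiler found that PDO networks with finite differences perform worse than CNNs, while Gaussian derivatives close most of the gap. They attribute this to locality. In the continuum, a single Gaussian removes the limitation on expressivity completely.

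An *input space* is a topological space $\mathcal X$ of $V$-valued distributions on which $H$ acts jointly continuously, and on which pairing with each test function is continuous. Examples are $C^\infty$, $C^0$, and $L^p$ for $1\le p<\infty$. Approximation is defined as before, using compact subsets of $\mathcal X$.

**Theorem 4.** *Let $V$ have order at most $m$ and $W$ order at most $L$. Assume that $L\ge\max(3,m+1)$, or that $G=SO(d)$ and $L\ge L^*(d,m)$. Let $\Phi:\mathcal X\to C(E,W)$ be continuous and equivariant.*

1. *Fourier CNNs of order $L$ approximate $\Phi$.*
2. *Suppose that $\mathcal X$ consists of tempered distributions and that pairing with each Schwartz function is continuous. Fix a centred isotropic Gaussian $\psi$. Then the maps $f\mapsto\Psi(\psi*f)$, with $\Psi$ a Fourier PDO network of order $L$, approximate $\Phi$.*

The proof is in Appendix D.

## 5 Conclusion

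We have shown that steerable networks on Euclidean space are universal at a fixed tensor order, and we have found the smallest such order for all rotation groups $SO(d)$. Above this threshold, any benefit of higher order concerns efficiency or trainability.

Our results give no bounds on width, depth or discretization error, and the Fourier nonlinearity involves an integral over $G$ whose cost we do not analyse. Some nonlinearity beyond bilinear tensor products is needed for a bound independent of $d$: for $d>3L+1$, all $SO(d)$-equivariant linear layers and bilinear products between tensors of order at most $L$ also commute with reflections.

We leave open the exact threshold for other groups, including $O(d)$ with scalar or vector inputs. Non-compact groups need a different argument, since ours relies on positive definite invariant inner products.

# Supplementary material

## A Features of Taylor series

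In this appendix, we reduce approximation to an algebraic statement. Fix $G$, an integer $L\ge1$, and an input representation $V$ of order at most $L$.

### A.1 Basic definitions

Let $\mathcal J=V\otimes\mathbb R[[x_1,\dots,x_d]]$ be the space of Taylor series, with the product topology. A *covariant* is an operator $C[f]=P(f,\nabla f,\dots,\nabla^kf)$, where $P$ is an equivariant polynomial map into some representation. For $u\in\mathcal J$, the result $C[u]$ is a power series. We write $C(u)$ for its constant term.

The *features* are the smallest class of covariants that contains the input and is closed under two operations:

- **(F1)** applying an equivariant polynomial map, between representations of any order, to a tuple of features;
- **(F2)** applying a steerable PDO of derivative order at most two between representations of order at most $L$.

By induction, every feature is a polynomial map applied to the output of a PDO network of order $L$ with polynomial nonlinearities. Tuples are formed by running networks in parallel, and consecutive pointwise maps are merged. In particular, a feature whose values have order at most $L$ is itself such a network.

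Let $\mathcal S$ be the algebra of scalar features. Two series $u,v\in\mathcal J$ are in the same *class* if $q(u)=q(v)$ for all $q\in\mathcal S$.

**Lemma A.1.** *For $q\in\mathcal S$, the order of vanishing of $q[u]$ is the least $n$ with $(\Delta^nq^2)(u)\ne0$, and is infinite if there is none. It therefore depends only on the class of $u$.*

*Proof.* The case $q[u]=0$ is clear. Otherwise, let $h$ be the lowest nonzero homogeneous part of $q[u]$, of degree $n$. Then $(\Delta^jq^2)(u)=0$ for $j<n$. For a standard Gaussian vector $\zeta$,
$$(\Delta^nq^2)(u)=\Delta^n(h^2)=2^nn!\;\mathbb E\,h(\zeta)^2>0.\qquad\square$$

### A.2 Known families

Let $\mathbb F$ be the fraction field of $\mathbb R[[x]]$. It is formally real: a sum of squares vanishes only if each term does.

Fix a class $\Omega$. A *family* with values in $W$ is a collection $X=(X_u)_{u\in\Omega}$ with $X_u\in W\otimes\mathbb F$. Operations on families are performed separately for each $u$. Each covariant $C$ defines the family $(C[u])_u$.

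A family is **known** if $X_u=p[u]/q[u]$ for all $u\in\Omega$, where $p$ is a feature and $q\in\mathcal S$ satisfies $q[u]\neq0$ on $\Omega$.

By Lemma A.1, a known scalar that vanishes for one $u$ vanishes for all $u\in\Omega$. So the known scalars form a field $\Bbbk$ in the algebraic sense, and each $u$ embeds $\Bbbk$ in $\mathbb F$. Applying this to $|X|^2$ shows that any nonzero known family $X$ is nonzero for every $u$.

**Lemma A.2.** *Known families are closed under (F1) and (F2).*

*Proof.* For (F1), pass to a common denominator and split the polynomial map into its homogeneous parts, which are equivariant. For (F2), let $D$ have derivative order at most two. Its threefold commutator with multiplication by $q$ vanishes, so
$$q^3D(p/q)=D(q^2p)-3qD(qp)+3q^2Dp .$$
The right-hand side is a feature. $\square$

We call $L$ **complete for $V$** if, on every class, every covariant with values of order at most $L$ is known.

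### A.3 From quotients to uniform approximation

**Lemma A.3.** *Let $K$ be a compact $G$-space whose points are separated by continuous equivariant maps $\phi_i$ into representations. Every continuous equivariant map $K\to W$ is a uniform limit of equivariant polynomials in finitely many $\phi_i$.*

*Proof.* Apply the Stone–Weierstrass theorem to each coordinate, and average the resulting polynomial map over $G$. $\square$

**Proposition A.4.** *Let $L$ be complete for $V$, let $K\subset\mathcal J$ be compact and $G$-invariant, and let $W$ have order at most $L$. Every continuous equivariant map $K\to W$ is a uniform limit of maps $u\mapsto N(u)$, with $N$ a feature.*

*Proof.* By Lemma A.3, it is enough to approximate $u\mapsto C(u)$ for a covariant $C$.

On a class $\Omega$, we have $q[u]C[u]=p[u]$, where $q[u]$ vanishes to a finite order $n$ independent of $u$. The number $c=(\Delta^nq^2)(u)$ is nonzero and also independent of $u\in\Omega$. Since $q[u]^2$ vanishes to order $2n$, the Leibniz rule gives
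$$(\Delta^n(qp))(u)=(\Delta^n(q^2C))(u)=c\,C(u).$$
So the feature $N_\Omega=c^{-1}\Delta^n(qp)$ satisfies $N_\Omega(u)=C(u)$ on $\Omega$.

We glue these features as in the Stone–Weierstrass theorem for modules (Nachbin, 1967). The set
$$F_\Omega=\{v\in K:|N_\Omega(v)-C(v)|\ge\varepsilon\}$$
is compact and disjoint from $\Omega$. For each $v\in F_\Omega$, some element of $\mathcal S$ takes the value zero on $\Omega$ and a nonzero value at $v$. A suitable finite sum of squares $a_\Omega\in\mathcal S$ is therefore zero on $\Omega$ and at least $1$ on $F_\Omega$.

Finitely many of the open sets $\{a_\Omega<1\}$ cover $K$. Index them by $i$, and set
$$\theta_i=\frac{(1-a_i)_+}{\sum_j(1-a_j)_+}.$$
Then $|\sum_i\theta_iN_i-C|\le\varepsilon$ on $K$. Approximating each $\theta_i$ uniformly by a polynomial in the $a_j$ turns $\sum_i\theta_iN_i$ into a feature. $\square$

## B Completeness of order three

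### B.1 Splitting a derivative into shape and rotation

Let $W$ be any representation. By Hilbert's theorem, its invariant polynomials have finitely many homogeneous generators $I_1,\dots,I_s$. For $z\in W$, define
$$A(z):\mathfrak g\oplus\mathbb R^s\to W,\qquad A(z)(\xi,c)=\xi z+\sum_jc_j\operatorname{grad}I_j(z).$$
The map $z\mapsto A(z)$ is polynomial and equivariant. The next lemma is a form of the classical description of orbit-type strata by gradients of invariants (Abud & Sartori, 1983).

**Lemma B.1.** *Let $U\subset E$ be open and $z:U\to W$ smooth. Then $\partial_az(x)\in\operatorname{im}A(z(x))$ for all $a$ and a dense set of $x\in U$.*

*Proof.* In any nonempty open subset of $U$, choose $x_0$ so that the stabilizer $G_0$ of $z_0=z(x_0)$ has minimal dimension and, subject to this, the fewest components. Let $N=(\mathfrak gz_0)^\perp$.

By the equivariant tubular neighbourhood theorem (Bredon, 1972, Chapter VI), the map $[g,n]\mapsto g(z_0+n)$ is a diffeomorphism from $G\times_{G_0}\{n\in N:|n|<\delta\}$ onto a neighbourhood of $Gz_0$, for small $\delta$. Near $x_0$, we can thus write
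$$z(x)=g(x)(z_0+n(x)),$$
with $g,n$ smooth, $g(x_0)=e$ and $n(x_0)=0$. The stabilizer of $z(x)$ is conjugate to the stabilizer of $n(x)$ in $G_0$. By minimality, the latter is all of $G_0$. Hence $\partial_az(x_0)\in\mathfrak gz_0+N^{G_0}$.

Let $v\in N^{G_0}$. For a cutoff $\chi$ equal to $1$ near zero, the formula $g(z_0+n)\mapsto\chi(|n|^2)\langle v,n\rangle$ defines a smooth invariant function with gradient $v$ at $z_0$. Approximate it in $C^1$ on a centred ball by polynomials, and average them over $G$. This exhibits $v$ as a limit of gradients of invariant polynomials at $z_0$. By the chain rule, $v$ lies in the span of the $\operatorname{grad}I_j(z_0)$. $\square$

To pass to Taylor series, we use Artin's approximation theorem (Artin, 1968, Theorem 1.2). It implies that a solution in $\mathbb R[[x]]$ of a finite system of real polynomial equations agrees, to any prescribed finite order, with a solution in convergent real power series.

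**Lemma B.2.** *For every $Z\in W\otimes\mathbb F$, we have $\partial_aZ\in\operatorname{im}A(Z)$ over $\mathbb F$.*

*Proof.* The image contains $Z$, because $|z|^2$ is invariant. By homogeneity, it does not change when $Z$ is multiplied by a nonzero element of $\mathbb F$. So we may clear denominators and assume that $Z$ is a power series.

Let $r$ be the rank of $A(Z)$. For any $n$, Artin's theorem gives a convergent series $z$ that agrees with $Z$ up to degree $n$ and for which all $(r+1)$-minors of $A(z)$ vanish. By Lemma B.1 and continuity, the $(r+1)$-minors of the augmented matrix $(A(z),\partial_az)$ vanish too.

The corresponding minors of $(A(Z),\partial_aZ)$ therefore vanish up to degree $n-1$. Since $n$ is arbitrary, they are zero, and the augmented matrix has rank $r$. $\square$

Now fix a class. For a family $Z$, define the $E\otimes\mathfrak g$-valued family $\mu(Z)$ by
$$\langle\mu_a(Z),\xi\rangle=\langle\partial_aZ,\xi Z\rangle\qquad(\xi\in\mathfrak g).$$

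**Proposition B.3.** *If $Z$ and $\mu(Z)$ are known, then $\nabla Z$ is known, whatever the order of $Z$.*

*Proof.* The scalars $I_j(Z)$ are known, and so are their gradients, since $L\geq1$. Thus
$$A(Z)^T\partial_aZ=\big(\mu_a(Z),\ \partial_aI_1(Z),\ \dots,\ \partial_aI_s(Z)\big)$$
is known, with $a$ regarded as a tensor index. Put $M=A(Z)A(Z)^T$. Then $M$ and $M\partial_aZ$ are known.

Since $\mathbb F$ is formally real, $\operatorname{im}M=\operatorname{im}A(Z)$, and $M$ is invertible on this subspace. The characteristic polynomial of $M$ has coefficients in $\Bbbk$. Write it as $t^k(c-t\,h(t))$ with $c\neq0$. By the Cayley–Hamilton theorem, $h(M)M=c$ on $\operatorname{im}M$. Lemma B.2 now gives
$$\partial_aZ=c^{-1}h(M)\,M\partial_aZ ,$$
which is known. $\square$

### B.2 Computing the rotation

We first recall the iterated carré du champ (Bakry & Émery, 1985).

**Lemma B.4.** *Let $T,T'$ be known families of order at most $L$, and let $\beta$ be an equivariant bilinear map with values of order at most $L$. Then for every $k\geq0$, the following family is known:*
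$$\beta_k(T',T)=\sum_{i_1,\dots,i_k}\beta(\partial_{i_1}\cdots\partial_{i_k}T',\ \partial_{i_1}\cdots\partial_{i_k}T).$$

*Proof.* Use induction on $k$ and the identity
$$2\beta_{k+1}(T',T)=\Delta\beta_k(T',T)-\beta_k(\Delta T',T)-\beta_k(T',\Delta T).\qquad\square$$

**Proposition B.5.** *Let $V$ have order at most $m$. Assume that $L\ge\max(3,m+1)$, or that $G\in\{SO(2),SO(3)\}$ and $L\ge\max(2,m)$. Then every covariant is known on every class. In particular, $L$ is complete for $V$.*

*Proof.* Under either assumption, the representations
$$E\otimes E,\qquad E\otimes{\wedge^2}E,\qquad {\wedge^2}E\otimes E^{\otimes(j-1)}\quad(1\le j\le m)$$
have order at most $L$. In the second case, this is because ${\wedge^2}E$ is isomorphic to $\mathbb R$ or $E$.

Embed $V$ in a sum of tensor powers, and let $T$ be a component of the input in $E^{\otimes j}$, with $j\le m$. By (F1), it is enough to show that each $\nabla^kT$ is known. This holds for $k=0$. Assume it for $Z=\nabla^kT$. By Proposition B.3, we only have to show that $\mu(Z)$ is known.

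Choose one slot of $Z$. We display only the index in that slot, and write a dot for contraction of all the others. Set
$$\gamma_{bc}=Z_b\cdot Z_c,\qquad M_{abc}=\partial_aZ_b\cdot Z_c,\qquad R_{abc}=M_{abc}-M_{bac}.$$
An antisymmetric matrix $\xi$ acts on $Z$ slot by slot. The chosen slot contributes $\frac12\sum_{b,c}\xi_{bc}(M_{abc}-M_{acb})$ to $\langle\partial_aZ,\xi Z\rangle$. Using $\partial_a\gamma_{bc}=M_{abc}+M_{acb}$, one checks that
$$M_{abc}-M_{acb}=(\partial_b\gamma_{ac}-\partial_c\gamma_{ab})+R_{abc}-R_{acb}-R_{bca}.$$

The tensor $\gamma$ is known by (F1). The term in parentheses is its image under a steerable PDO from $E\otimes E$ to $E\otimes{\wedge^2}E$, so it is known by (F2).

If the chosen slot is one of the $k$ derivative slots, then $R=0$. Otherwise it is a slot of $T$. In that case, $T'_{ab}=\partial_aT_b-\partial_bT_a$ takes values in ${\wedge^2}E\otimes E^{\otimes(j-1)}$ and is known by (F2). We have $R=\beta_k(T',T)$, where $\beta(T',T)_{abc}=T'_{ab}\cdot T_c$ takes values in ${\wedge^2}E\otimes E$. So $R$ is known by Lemma B.4.

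Summing over the slots and projecting from ${\wedge^2}E$ onto $\mathfrak g$ shows that $\mu(Z)$ is known. $\square$

## C Completeness in low dimensions

Three cases of Theorem 2 are not covered by Proposition B.5.

**Proposition C.1.** *Let $G=SO(d)$ and let $V$ have order at most $m$. Then $L$ is complete for $V$ in each of these cases:*

- *(i) $d\in\{2,3\}$, $L=1$, $m\le1$;*
- *(ii) $d=4$, $L=2$, $m\le1$;*
- *(iii) $d=4$, $L=1$, $m=0$.*

The rest of this appendix is the proof. Fix a class, and let $\mathcal K$ be the $\Bbbk$-vector space of known $E$-valued families. By Gram–Schmidt without normalization, $\dim\mathcal K\le d$ and every subspace has an orthogonal basis. The cross product of $d-1$ vectors shows that $\dim\mathcal K\ne d-1$.

We regard $\nabla X$ as the matrix $v\mapsto\nabla_vX$. Call a subspace $\mathcal V\subset\mathcal K$ *stable* if:

- it contains the vector channels of the input and the gradients of all elements of $\Bbbk$;
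- for $X,Y\in\mathcal V$, it contains $\nabla_YX$, $(\nabla X)^TY$ and $\Delta X$.

For stable $\mathcal V$, let $P$ be the orthogonal projection onto its span, and let $Q=1-P$, with image $\mathcal V^\perp$. For $X\in\mathcal V$, put $B_X=Q(\nabla X)Q$. This is $\Bbbk$-linear in $X$, and stability gives
$$\nabla X-B_X\in\mathcal V\otimes_\Bbbk\mathcal V. \tag{1}$$

### C.1 Finding a stable subspace

**Case (i).** The space $\mathcal V=\mathcal K$ is stable, by the identities
$$2\nabla_XY=\nabla\langle X,Y\rangle-\operatorname{curl}(X\times Y)-X\times\operatorname{curl}Y-Y\times\operatorname{curl}X+X\operatorname{div}Y-Y\operatorname{div}X,$$
$$(\nabla X)^TY=\nabla_YX+Y\times\operatorname{curl}X.$$
For $d=2$, vectors normal to the plane are read as scalars.

**Case (ii).** Here $\nabla X$ is known for $X\in\mathcal K$, so $\mathcal V=\mathcal K$ is stable. Suppose that it is spanned by a single nonzero $X$, and let $\epsilon$ be the Levi-Civita tensor. The vector $\sum\epsilon_{abce}X_b(B_X)_{ce}$ is known and orthogonal to $X$, hence zero. So $B_X$ is symmetric in this subcase.

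**Case (iii).** Let $\mathcal G$ be the span of the gradients of elements of $\Bbbk$. Let $\mathcal D$ consist of those $X\in\mathcal K$ with $\nabla_X\mathcal K\subset\mathcal K$. This subspace is closed under Lie brackets. It contains $\mathcal G$, because
$$2\nabla_{\nabla a}Y=\Delta(aY)-a\Delta Y-(\Delta a)Y.$$

Suppose first that $\dim\mathcal G\le2$ and that $\mathcal G$ is closed under brackets. The latter is automatic if $\dim\mathcal G\le1$. The identity
$$2\nabla_{\nabla a}\nabla b=[\nabla a,\nabla b]+\nabla\langle\nabla a,\nabla b\rangle,$$
the Leibniz rule and the symmetry of Hessians show that $\mathcal V=\mathcal G$ is stable, and that all $B_X$ are symmetric.

Otherwise, $\dim\mathcal G\ge2$ and $\dim\mathcal D\ge3$. Choose an orthogonal basis $X_1,\dots,X_4$ of $\mathcal K$ with $X_1,X_2\in\mathcal G$ and $X_3\in\mathcal D$. Put $c_{aij}=\langle\nabla_{X_a}X_i,X_j\rangle$. This lies in $\Bbbk$ for $a\le3$. For $a=4$, we use three facts:

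- $c_{4ij}+c_{4ji}=\nabla_{X_4}\langle X_i,X_j\rangle\in\Bbbk$.
- $c_{4i4}\in\Bbbk$, because $\operatorname{div}X_i=\sum_ac_{aia}/|X_a|^2$.
- $c_{4ij}-c_{ji4}\in\Bbbk$ for $i\le2$, because the antisymmetric part of $\nabla(a\nabla b)$ is a polynomial in $\nabla a$ and $\nabla b$.

Together, these give $c_{4ij}\in\Bbbk$ for all $i,j$. So $\nabla X$ is known for all $X\in\mathcal K$, and $\mathcal V=\mathcal K$ is stable.

In every case, we have found a stable $\mathcal V$ of one of three kinds:

- **(a)** $\dim\mathcal V\in\{0,d\}$;
- **(b)** $\dim\mathcal V=d-2\geq1$;
- **(c)** $d=4$, $\dim\mathcal V=1$, and $B_X$ is symmetric.

### C.2 Known traces

For $X\in\mathcal V$, we have
$$\operatorname{tr}\nabla X=\operatorname{div}X,\qquad \operatorname{tr}(\nabla X)^2=\operatorname{div}\nabla_XX-\nabla_X\operatorname{div}X,\qquad|\nabla X|^2=\tfrac12\Delta|X|^2-\langle X,\Delta X\rangle.$$
With (1), it follows that
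$$\operatorname{tr}B_X,\quad \operatorname{tr}B_X^2,\quad \operatorname{tr}B_X^TB_X\ \in\ \Bbbk. \tag{2}$$

For $Y\in\mathcal V$, the derivative $\nabla_YP$ lies in $\mathcal V\otimes\mathcal V$ and satisfies $P(\nabla_YP)P=0$. So it vanishes. Differentiating $\nabla_YX$ then gives
$$\nabla_YB_X=B_{\nabla_YX}-B_XB_Y .$$

Suppose that all $B_X$ are symmetric. This identity shows that $B_XB_Y$ is symmetric, so the $B_X$ commute. It also shows that $\nabla_Y\operatorname{tr}(B_{X_1}\cdots B_{X_n})$ equals $-n\operatorname{tr}(B_{X_1}\cdots B_{X_n}B_Y)$ plus traces of products of length $n$. By induction on $n$, we obtain:
$$\text{if all }B_X\text{ are symmetric, they commute, and all traces of their products lie in }\Bbbk. \tag{3}$$

### C.3 Vanishing of transverse second derivatives

Let $X\in\mathcal V$ be nonzero and put $B=B_X$. For $w,w',w''\in\mathcal V^\perp$, define
$$\alpha(w,w',w'')=\langle\nabla^2_{w,w'}X,w''\rangle=\langle(\nabla_wB)w',w''\rangle.$$
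The second equality follows from (1). The tensor $\alpha$ is symmetric in its first two slots. We claim that $\alpha=0$.

There is nothing to prove for kind (a). For the others, fix $u$ and work over a real closure of $\mathbb F$. The partial derivatives extend uniquely to it and still commute. Over this field, symmetric matrices have orthonormal eigenbases. Elements of $\Bbbk$ have zero derivative along $\mathcal V^\perp$, and hence so does everything algebraic over $\Bbbk$.

**Kind (b).** Write $B=aQ+bJ+S$, where $J$ is a quarter turn of $\mathcal V^\perp$ and $S$ is symmetric and traceless. By (2), $a$, $b^2$ and $|S|^2$ lie in $\Bbbk$. Also, $Q(\nabla_wQ)Q=0$. Similarly $Q(\nabla_wJ)Q=0$, since this matrix is antisymmetric and orthogonal to $J$. Thus
$$\alpha(w,\cdot,\cdot)=Q(\nabla_wS)Q .$$
This matrix is symmetric, traceless and orthogonal to $S$. In particular, $\alpha$ is totally symmetric.

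If $S=0$, we are done. Otherwise, in an eigenbasis of $S$ we get $\alpha_{i11}=\alpha_{i22}=0$ for $i=1,2$. Every component of $\alpha$ has a repeated index, so $\alpha=0$.

**Kind (c).** This is the argument behind Cartan's (1938) identity for isoparametric hypersurfaces. Here $\alpha$ is totally symmetric because $B$ is symmetric. Let $N=X/|X|$, so that $\nabla N=B/|X|$. Take an orthonormal eigenbasis $e_1,e_2,e_3$ of $\nabla N$ on $\mathcal V^\perp$. By (3), the eigenvalues $\lambda_i$ are constant along $\mathcal V^\perp$. Differentiating the eigenvalue equation gives
$$|X|^{-1}\alpha(w,e_i,e_j)=(\lambda_i-\lambda_j)\langle\nabla_we_i,e_j\rangle .$$
So components of $\alpha$ with a repeated index vanish.

Suppose that $a=|X|^{-1}\alpha(e_1,e_2,e_3)\ne0$. Then the $\lambda_i$ are distinct, and for $\{i,j,k\}=\{1,2,3\}$,
$$\nabla_{e_i}e_i=-\lambda_iN,\qquad\nabla_{e_i}e_j=\frac a{\lambda_j-\lambda_k}\,e_k .$$
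Substitute these into the $e_i$-component of $\nabla_{e_i}\nabla_{e_j}e_j-\nabla_{e_j}\nabla_{e_i}e_j=\nabla_{[e_i,e_j]}e_j$. The result is
$$\lambda_i\lambda_j=\frac{2a^2}{(\lambda_k-\lambda_i)(\lambda_k-\lambda_j)} .$$
Multiplying the three equations gives $(\lambda_1\lambda_2\lambda_3)^2=-8a^6/\prod_{i<j}(\lambda_i-\lambda_j)^2<0$, a contradiction.

### C.4 End of the proof

Let $X_1,\dots,X_r$ be an orthogonal basis of $\mathcal V$, and put $B_i=B_{X_i}$. Let $\mathcal T$ consist of the $\Bbbk$-linear combinations of equivariant polynomials in the $X_i$ and $B_i$. It contains the input, $P$, $Q$, and $\nabla X$ for all $X\in\mathcal V$.

For $X,Y\in\mathcal V$, contracting any slot of $\nabla^2X$ with $Y$ gives an element of $\mathcal T$. To see this, differentiate $\nabla_YX\in\mathcal V$ and $(\nabla X)^TY\in\mathcal V$. Inserting $1=P+Q$ in each slot and using $\alpha=0$, we get $\nabla^2X\in\mathcal T$. By (1), $\mathcal T$ is therefore closed under $\nabla$, and it contains every covariant.

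For kind (a), and in case (ii), the $B_i$ are known and we are done. Otherwise $L=1$, and we must show that the scalars and vectors in $\mathcal T$ are known.

By the first fundamental theorem for $SO(d)$ (Weyl, 1946), equivariant polynomials in tensors are linear combinations of contractions involving at most one $\epsilon$. Put $\epsilon'=\epsilon(X_1,\dots,X_r,\cdot,\dots,\cdot)$. Then $\epsilon$ is a known multiple of $X_1\wedge\dots\wedge X_r\wedge\epsilon'$, so we may replace $\epsilon$ by $\epsilon'$. Any contraction of an $X_i$ with $\epsilon'$ or with a $B_j$ is zero.

For kind (c), a contraction with at most one free index must join two of the three slots of $\epsilon'$ through a power of the symmetric matrix $B_1$. It therefore vanishes if it involves $\epsilon'$. For kind (b), $\epsilon'$ is a matrix. In both cases, the remaining contractions are products of inner products $\langle X_i,X_j\rangle$, at most one free $X_i$, and traces of products of the matrices $B_i$, $B_i^T$ and at most one $\epsilon'$. It remains to show that these traces are known.

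In case (iii), this follows from (3). Indeed, products of the $B_i$ are symmetric, so the traces involving $\epsilon'$ vanish.

In case (i), we have $d=3$ and $r=1$. Write $B_1=aQ+b\epsilon'+S$ with $S$ symmetric and traceless. Then $a,|S|^2\in\Bbbk$ by (2), and $b$ is a known multiple of $\langle X_1,\operatorname{curl}X_1\rangle$. We have
$$\epsilon'^2=-|X_1|^2Q,\qquad S^2=\tfrac12|S|^2Q,\qquad S\epsilon'=-\epsilon'S.$$
So the $\Bbbk$-span of $Q,\epsilon',S,\epsilon'S$ is an algebra containing $B_1$ and $B_1^T$, and all its traces lie in $\Bbbk$. This proves Proposition C.1. $\square$

## D From completeness to universality

We now prove Theorems 1 and 4, the upper bounds of Theorem 2, and Corollary 3. In all these settings, $L$ is complete for every representation of order at most $m$, by Propositions B.5 and C.1.

Replace the compact set $K$ by the compact $G$-invariant set of all $g\rhd((-x)\rhd f)$ with $g\in G$, $|x|\le r$ and $f\in K$. By equivariance, it is then enough to approximate $f\mapsto\Phi f(0)$ on $K$.

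We will replace layers $\Psi$ by sequences $\Psi_n$ such that $\Psi_n(h_n)\to\Psi(h)$ whenever $h_n\to h$. This property is preserved by composition, and in metrizable spaces it implies uniform convergence on compact sets.

### D.1 Fourier nonlinearities

Let $P$ be an equivariant polynomial map between representations of order at most $L$. By Pinkus (1999, Theorems 3.1 and 4.1), it is a limit of finite sums $\sum_i\sigma(\langle v_i,z\rangle+b_i)w_i$. The convergence is locally uniform if $\sigma$ is continuous, and can be taken to include all derivatives if $\sigma$ is smooth. Averaging over $G$ shows that $P$ is a limit, in the same sense, of maps
$$z\mapsto\sum_i\int_G\sigma(\langle gv_i,z\rangle+b_i)\,gw_i\,dg .$$

The functions $g\mapsto\langle gv_i,z\rangle+b_i$ lie in $\mathcal R_L$. So do the coordinates of $g\mapsto gw_i$, so inserting $\Pi_L$ after $\sigma$ does not change the integral. Each of these maps is thus an equivariant affine map, followed by $\eta_L$ in each channel, followed by an equivariant linear map. The affine and linear maps can be absorbed into the adjacent layers without changing their derivative order.

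### D.2 Local operators

Let $\Phi$ be local, and let $f,f'$ have the same Taylor series at $0$. For a cutoff $\chi$ equal to $1$ near zero, the fields $f+\chi(\cdot/\delta)(f'-f)$ have the germ of $f'$ at $0$. They converge to $f$ in $C^\infty$ as $\delta\to0$. Hence $\Phi f(0)=\Phi f'(0)$.

So $f\mapsto\Phi f(0)$ descends to the image of $K$ in $\mathcal J$. The induced map is continuous, because $K$ is compact and $\mathcal J$ is Hausdorff. Proposition A.4 approximates it by a feature. This is a PDO network of order $L$, with polynomial nonlinearities and layers of derivative order at most two. Applying D.1 in the $C^\infty$ topology turns it into a Fourier PDO network.

For Corollary 3, take $d=3$ and $L=1$, and stop at the feature. By the first fundamental theorem, equivariant polynomial maps between scalars and vectors are built from sums, scalar multiples, dot products and cross products. The same theorem, applied to symbols, shows that the steerable PDOs between such fields are linear combinations of composites of $\operatorname{grad}$, $\operatorname{div}$ and $\operatorname{curl}$.

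### D.3 Nonlocal operators

For radial $\psi\in C_c^\infty$ and $k\geq0$, the map $f\mapsto\nabla^k(\psi*f)(0)$ is continuous and equivariant on $\mathcal X$. We claim that these maps separate points.

If $\psi$ is a radial test function, then $x_i\psi=\partial_i\tilde\psi$ for the radial test function $\tilde\psi(x)=-\int_{|x|}^\infty t\,\psi(t)\,dt$. By the Leibniz rule, the span of the derivatives of radial test functions is therefore closed under multiplication by polynomials. It contains all products of a polynomial with a radial cutoff, and these are dense in $C_c^\infty$. This proves the claim.

By Lemma A.3, $\Phi f(0)$ is uniformly close on $K$ to $C[\tilde f](0)$, where $C$ is a covariant and
$$\tilde f=(\psi_1*f,\dots,\psi_n*f).$$
The field $\tilde f$ has order at most $m$. Its derivatives are jointly continuous in $f$ and $x$, so it ranges over a compact subset of $C^\infty$. By D.2, we can replace $C$ by a PDO network of order $L$ with polynomial nonlinearities. Inserting identity layers, we may assume that its linear and pointwise layers alternate, with linear layers at both ends.

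Let $\varphi_\delta$ be a radial mollifier. Replace each $P(\partial)$ by convolution with the steerable kernel $P(\partial)\varphi_\delta$. These layers converge in the $C^\infty$ topology as $\delta\to0$. Fix a small $\delta$, and then apply D.1 in the $C^0$ topology, in which convolutional layers are continuous. Merging the first two convolutions gives a Fourier CNN of order $L$. This proves part 1 of Theorem 4, and with it the statements about CNNs in Theorems 1 and 2.

For part 2, the derivatives of a fixed Gaussian $\psi$ span the rescaled Hermite functions, whose span is dense in the Schwartz space. So the maps $f\mapsto\nabla^k(\psi*f)(0)$ already separate points. Apply Lemma A.3 and D.2 to $\tilde f=\psi*f$. $\square$

## E Proofs of the lower bounds

Let $G=SO(d)$ and $m\le L<L^*(d,m)$. Then $L=0$, or $d\ge4$ and $L=m\ge1$, or $d\ge5$ and $L\le2$.

In each case we give two smooth inputs on which every scalar-valued network of order $L$ has the same value at the origin, while some scalar covariant does not. By composing layers with equivariant inclusions and projections, we may assume that every feature space is a sum of tensor powers. All of $O(d)$ then acts on it. We count biases as pointwise layers.

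### E.1 Order zero

Steerable kernels and symbols between scalars are radial, so every layer is $O(d)$-equivariant. The $d$-channel scalar inputs $(\pm x_1,x_2,\dots,x_d)$ thus give the same output at the origin. Their Jacobian determinants are $\pm1$.

### E.2 Helical waves: $d\ge4$ and $L=m\ge1$

Let $r_\theta$ be the rotation by $\theta$ in the $(1,2)$-plane, and put $\tau=(e_1+ie_2)^{\otimes m}$. In a feature space $U$, let $U_0$ and $U_m$ be the subspaces on which $r_\theta$ has frequency $0$ and $m$.

Since $U$ has order at most $m$, the subspace fixed by $r_{2\pi/m}$ is $U_0\oplus U_m$. Moreover, $U_m$ is a sum of copies of $\operatorname{span}(\operatorname{Re}\tau,\operatorname{Im}\tau)$. For $z=z_0+z_m\in U_0\oplus U_m$, define
$$h_z^\pm(x)=r_{\pm x_3}z .$$
We claim that every layer maps $h^\pm_z$ to $h^\pm_{z'}$, with the same $z'$ for both signs.

For a pointwise layer, take $z'=\eta(z)$, which is again fixed by $r_{2\pi/m}$.

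A linear layer $D$ with output space $U'$ maps the constant field $z_0$ to a constant in $U'_0$. The field $h^+_{z_m}$ is invariant under translations orthogonal to $e_3$ and under the screw motions $(\theta e_3)r_\theta$. Its image has the same invariances, so it equals $h^+_y$ for some $y\in U'$. Since $D$ preserves spatial frequencies, $y\in U'_m$.

Let $g$ be the half turn in the $(3,4)$-plane. It fixes $U_m$ and $U'_m$ pointwise and reverses $x_3$. Therefore
$$Dh^-_{z_m}=D(g\rhd h^+_{z_m})=g\rhd h_y^+=h^-_y ,$$
which proves the claim.

Now take the inputs $(T,T',X)=h_z^\pm$ with $z=(\operatorname{Re}\tau,\operatorname{Im}\tau,e_3)$. By the claim, every network has the same value at the origin on both. But $\langle\nabla_XT,T'\rangle=\pm m|T'|^2\ne0$.

### E.3 Cartan's cubic: $d\ge5$ and $L\le2$

Write the points of $E$ as $(X,y)$, where $X$ is a traceless symmetric $3\times3$ matrix with the Frobenius norm and $y\in\mathbb R^{d-5}$. Let $\Gamma\cong SO(3)$ act by conjugation on $X$. It is a subgroup of $SO(d)$. The map $\iota(X,y)=(-X,y)$ commutes with $\Gamma$ and has determinant $-1$. Consider the $\Gamma$-invariant inputs with $d-4$ scalar channels
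$$f=(\operatorname{tr}X^3,\ y),\qquad f'=\iota\rhd f=(-\operatorname{tr}X^3,\ y).$$

We show that every layer $\Psi$ satisfies
$$\Psi(\iota\rhd h)=\iota\rhd\Psi h\qquad\text{for all $\Gamma$-invariant fields }h. \tag{4}$$
Layers preserve $\Gamma$-invariance, so (4) passes to networks. Scalar outputs for $f$ and $f'$ then agree at the origin.

**Invariant tensors.** Let $\Gamma_0\subset\Gamma$ be the group of the four diagonal sign matrices. Its fixed space $E_0$ consists of the points with $X$ diagonal. The three off-diagonal directions $e_{12},e_{13},e_{23}$ carry the three distinct nontrivial characters of $\Gamma_0$. Hence a $\Gamma_0$-invariant vector lies in $E_0$, and a $\Gamma_0$-invariant tensor of order two lies in
$$(E_0\otimes E_0)\oplus\bigoplus_{i<j}\mathbb R\,e_{ij}\otimes e_{ij}. \tag{5}$$
All of these are fixed by the reflection $s$ that negates $e_{12}$.

**Pointwise layers.** We need $\eta(\iota t)=\iota\eta(t)$ for $t=h(x)$. After applying an element of $\Gamma$, we may assume that $x\in E_0$. Then $t$ and $\eta(t)$ are $\Gamma_0$-invariant, so both are fixed by $s$. Since $\iota s\in SO(d)$,
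$$\eta(\iota t)=\eta(\iota st)=\iota s\,\eta(t)=\iota\,\eta(t).$$

**Linear layers.** Consider one block of the kernel or symbol. It is an $SO(d)$-equivariant map $\kappa:E\to E^{\otimes n}$ with $n\le4$. Put $\kappa^\pm(x)=\frac12(\kappa(x)\pm\iota\kappa(\iota x))$. The part $\kappa^+$ is $O(d)$-equivariant, so its operator satisfies (4). Since $\iota\rhd h$ is also $\Gamma$-invariant, it is enough to show that the operator of $\kappa^-$ annihilates $\Gamma$-invariant fields.

For $x\ne0$, the tensor $\kappa^-(x)$ changes sign under each reflection fixing $x$. In an orthonormal basis starting with $x/|x|$, every nonzero component must therefore contain each of the other $d-1$ indices an odd number of times. So $\kappa^-=0$ unless $d=5$ and $n=4$.

In that case, exchanging two of those basis vectors is also a reflection fixing $x$. Hence $\kappa^-(x)=\epsilon(v(x),\cdot,\cdot,\cdot,\cdot)$ for an equivariant vector field $v$ parallel to $x$. For a symbol, $v=p(|x|^2)x$ with $p$ a polynomial. For a kernel, $v=\nabla\psi$ with $\psi$ a radial test function. Up to a constant, the operator thus sends $h$ to the Hodge dual of $d\omega$, where $\omega$ is the antisymmetric part of $p(\Delta)h$ or of $\psi*h$.

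The form $\omega$ is smooth and $\Gamma$-invariant, and we show that it is closed. Let $t_k=\operatorname{tr}X^k$. If $X$ is diagonal with distinct eigenvalues, then $\nabla t_2$ and $\nabla t_3$ span $E_0$. By (5) and invariance, $\omega=\phi\,dt_2\wedge dt_3$ on the dense open set of matrices with distinct eigenvalues, with $\phi$ smooth and invariant. At diagonal points, $\nabla\phi$ also lies in the plane $E_0$. So $d\omega=d\phi\wedge dt_2\wedge dt_3=0$, and (4) follows.

**The inputs are not related by a rotation.** A rotation carrying $f$ to $f'$ must preserve each coordinate of $y$. Composing it with $\iota$ gives a map $a\in O(5)$ of determinant $-1$ that preserves $t_3$. We show that every $a\in O(5)$ preserving $t_3$ has determinant $1$.

Let $X=\operatorname{diag}(x_1,x_2,x_3)$ be traceless with distinct entries. The matrix $aX$ has the same $t_2$ and $t_3$ as $X$, hence the same eigenvalues. After composing with an element of $\Gamma$, we may assume that $aX=X$. Then $a$ also fixes $\nabla t_3(X)$, and therefore all traceless diagonal matrices.

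It follows that $a$ preserves the off-diagonal subspace, together with the Hessian of $t_3$ at $X$. On $e_{23},e_{13},e_{12}$, this Hessian has distinct eigenvalues, proportional to $x_1,x_2,x_3$. So $ae_{ij}=\pm e_{ij}$. On the off-diagonal subspace, $t_3=6X_{12}X_{13}X_{23}$, so the product of the three signs is $1$. Thus $\det a=1$.

The cubic polynomials $f$ and $f'$ therefore have 3-jets at the origin in different $SO(d)$-orbits. Invariant polynomials separate the orbits of a compact group, so some scalar covariant distinguishes them at the origin. This completes the proof of Theorem 2. $\square$
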